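\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{openpb}{Open problem}

\newcommand{\lin}{\mathsf{Lin}}
\newcommand{\pqe}{\mathrm{PQE}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ba}{\mathbf{a}}

\title{Every Safe Union of Conjunctive Queries Compiles to Deterministic Decomposable Circuits over Duplicated Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On tuple-independent databases, the probability of a safe union of conjunctive queries (UCQ) is computed in polynomial time by an algorithm that uses inclusion--exclusion. The intensional--extensional conjecture asserts that knowledge compilation cannot match this algorithm. Monet showed that negation can replace inclusion--exclusion for one family of queries, but the combinatorial conjecture meant to extend this to all safe UCQs has been refuted.

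We show that negation replaces inclusion--exclusion for \emph{every} safe UCQ, provided that each tuple may be represented by several variables. For each safe UCQ there is a constant~$k$ such that the lineage, written over $k$ copies of its variables and conjoined with the condition that the copies agree, has a deterministic decomposable circuit of size linear in the database. The circuit is computable in polynomial time and has two negation gates. Its models are in bijection with the possible worlds that satisfy the query. We also show that, with an unrestricted number of copies, deterministic decomposable circuits are quasi-polynomially equivalent, on Boolean functions, to syntactically multilinear arithmetic circuits with coefficients in $\{-1,0,1\}$. The conjecture for circuits with exactly one variable per tuple is not settled here.
\end{abstract}

\section{Introduction}

A \emph{tuple-independent database}~\cite{SORK} is a relational database whose tuples are present independently of each other, each with a given probability. For a fixed Boolean query~$Q$, the problem $\pqe(Q)$ is to compute the probability that $Q$ holds. Dalvi and Suciu~\cite{DS} classified the unions of conjunctive queries (UCQs) for this problem: it is in polynomial time for the \emph{safe} ones and \#P-hard for all others. Their algorithm, called \emph{extensional}, recurses on the query. It relies on inclusion--exclusion, and on the fact that the hard terms of an inclusion--exclusion formula may cancel.

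The \emph{intensional} approach works instead with the \emph{lineage}, the Boolean function that says which sub-databases satisfy the query. One compiles the lineage into a circuit whose conjunctions are \emph{decomposable} (their inputs share no variable) and whose disjunctions are \emph{deterministic} (their inputs share no model). Such a circuit is a \emph{d-D}, and it is a \emph{d-DNNF}~\cite{Darwiche} if only variables are negated. Each gate describes an event, and one pass over the circuit computes all their probabilities. The same circuit then serves for other tasks, such as conditioning and sampling.

Can all safe UCQs be handled in this way? The \emph{intensional--extensional conjecture}~\cite{JS,SORK,DS} says that they cannot. It is proved for circuits that branch on variables~\cite{BLRS} and for structured d-DNNFs~\cite{BS}. The queries used in these lower bounds belong to the family of \emph{$\mathcal H$-queries}, and Monet~\cite{Monet} showed that all safe queries of this family do have polynomial-size d-Ds. He asked whether the same holds for all safe UCQs. Amarilli, Monet and Suciu~\cite{AMS} proposed a route to a positive answer, the \emph{non-cancelling intersections conjecture}: a union of sets should be obtainable from its non-cancelling intersections by disjoint unions and subset complements. Wilhelm~\cite{Wilhelm} refuted it, and gave a safe query in whose evaluation a counterexample occurs. We now also know that d-Ds can be exponentially smaller than d-DNNFs~\cite{ABLV}, and that some DNFs have no polynomial-size d-Ds~\cite{vBP}. Neither result decides the question for safe queries.

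\paragraph{Contributions, short version.}
We compile all safe UCQs, of any arity, to d-Ds of linear size, in a setting where variables may be duplicated. The \emph{$k$-fold duplicate} of a Boolean function~$f$ is
\[
 f^{[k]}(a_1,\dots,a_k)\;=\;f(a_1)\wedge(a_1=a_2=\dots=a_k).
\]
We show that for every safe UCQ there is a constant $k$ such that the $k$-fold duplicate of the lineage is $A\setminus B$, where $B\subseteq A$ are two d-DNNFs of linear size that can be computed in polynomial time (Theorem~\ref{thm:main}). Thus $\neg(\neg A\vee B)$ is a d-D for it.

Auxiliary variables whose values are determined by the original ones are routine in model counting, where they arise from the Tseitin encoding. Duplicates are a particularly simple case. The circuit itself enforces that the copies agree, so it has exactly one model per satisfying sub-database, and the usual one-pass evaluation yields the probability of the query. In this sense the intensional approach solves every tractable case of $\pqe$ for UCQs. The conjecture as originally stated asks for one variable per tuple, that is, for $k=1$. We do not settle that version.

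\paragraph{Contributions, long version.}
We first describe a run of the extensional algorithm by a tree of bounded width, which we call a \emph{plan}. Its internal nodes either combine independent subproblems or form a signed sum, and sums are nested to bounded depth. The proof then has three parts.
\begin{itemize}
\item We introduce \emph{padded} functions. A pad for $f$ is a set $B$ of assignments on which the copies disagree, such that both $B$ and $B\cup f^{[k]}$ have small d-DNNFs.
\item We show that independent subproblems can be combined at constant additive cost, as long as each carries two disjoint pads.
\item To eliminate a signed sum, we arrange the copies in a star and evaluate one term at the tip of each arm. The assignments on which the copies disagree provide room to keep the terms apart. We exhibit a set $B$ such that both $B$ and $B\cup f^{[k]}$ are disjoint unions of sets with shallower plans.
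\end{itemize}

The star is not specific to queries. Our second result (Theorem~\ref{thm:equiv}) is that if a Boolean function on $n$ variables has a smooth, syntactically multilinear arithmetic circuit of size $s$ with coefficients in $\{-1,0,1\}$, then some duplicate of it has a d-D of size $s^{O(\log n)}$. Here the number of copies is not constant. The converse holds with quadratic overhead. The gates of the arithmetic circuit may take exponentially large values of both signs, and all this cancellation can be replaced by removing subsets from sets. By contrast, duplication never makes d-DNNFs smaller (Proposition~\ref{prp:free}).

\paragraph{The difference with~\cite{Monet}.}
An $\mathcal H$-query is a Boolean combination of conjunctive queries that form a chain. Their truth values range over a hypercube, and each edge of the hypercube is easy to compile because ignoring one query cuts the chain. Monet builds lineages by adding and removing such edges, and the idea of covering a set by disjoint edges goes back to his work with Olteanu~\cite{MO}. We use both ideas. What is new is that our hypercube does not come from the query: we create it out of equalities between copies, so it is available for any signed sum. This also explains why Wilhelm's counterexamples do not apply, since our intermediate sets live in a larger universe.

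Giving each occurrence of a variable its own copy is a standard device; see for instance~\cite[Section~4]{ABLV}. The difficulty is to enforce the equalities without losing decomposability. Auxiliary variables have been used in knowledge compilation for other purposes~\cite{OD,BF}.

\paragraph{Paper structure.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:plans} turns safe queries into plans, and Section~\ref{sec:pads} introduces padded functions. The main theorem is proved in Section~\ref{sec:upper}. Section~\ref{sec:equiv} compares negation with subtraction in general. Section~\ref{sec:open} lists open problems, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Boolean functions.}
We write $[k]=\{1,\dots,k\}$. For a condition $P$, we write $[P]$ for its truth value in $\{0,1\}$. Sets of variables are finite and nonempty. A \emph{valuation} of $X$ is an element of $\{0,1\}^X$. We identify a Boolean function with its set of models, and we also regard it as an integer-valued function. Disjoint union is written~$\sqcup$. The \emph{level sets} of a map $F$ are the Boolean functions $[F=b]$.

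\paragraph{Duplicates.}
A valuation of $X\times[k]$ is a tuple $\ba=(a_1,\dots,a_k)$ of valuations of $X$. The \emph{diagonal} is the set of tuples with $a_1=\dots=a_k$. The \emph{$k$-fold duplicate} of $v\colon\{0,1\}^X\to\mathbb Z$ is the function $v^{[k]}$ that equals $v(a_1)$ on the diagonal and $0$ elsewhere. The map $v\mapsto v^{[k]}$ is linear, and it commutes with products of functions on disjoint sets of variables. Up to renaming, $(v^{[k]})^{[l]}=v^{[kl]}$.

\paragraph{Databases and lineages.}
A tuple-independent database is a finite set $D$ of tuples, which we take to be nonempty, with a rational probability $\pi(t)$ for each $t\in D$. The \emph{lineage} $\lin(Q,D)$ is the Boolean function on the variables $D$ whose models are the sub-databases satisfying~$Q$. Give the first copy of each tuple $t$ the probability $\pi(t)$, and give every other copy the probability $1/2$. Then
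\begin{equation}\label{eq:prob}
 \Pr(Q)=2^{(k-1)|D|}\cdot\Pr\bigl(\lin(Q,D)^{[k]}\bigr).
\end{equation}
The query is always fixed, and constants may depend on it.

\paragraph{Knowledge compilation formalisms.}
In a \emph{d-D} on $X$, every gate has a \emph{scope}, which is a nonempty subset of $X$, and computes a Boolean function on its scope.
\begin{itemize}
\item A leaf has a scope $\{x\}$ and computes $x$, $\neg x$, $0$ or $1$.
\item A $\wedge$-gate has two inputs whose scopes partition its own.
\item A $\vee$-gate has two inputs that have its scope and have no common model.
\item A $\neg$-gate has one input, which has its scope.
\end{itemize}
Outputs have scope $X$. The \emph{size} is the number of gates, so it is at least $|X|$. A \emph{d-DNNF} is a d-D without $\neg$-gates. Our circuits are thus \emph{smooth}; any d-D in the usual sense can be made smooth at the cost of a factor $O(|X|)$. The probability of a d-D is computed with one arithmetic operation per gate. If $B\subseteq A$, then $A\setminus B=\neg(\neg A\vee B)$ costs three additional gates. We call this a \emph{nested difference}.

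\section{Safe Queries and Plans}\label{sec:plans}

\subsection{What the dichotomy provides}

We use the following description of the algorithm of Dalvi and Suciu.

\begin{proposition}[\cite{DS}; see also {\cite[Chapter~4]{SORK}}]\label{prp:DS}
If a UCQ $Q$ is not safe, then $\pqe(Q)$ is \#P-hard. If $Q$ is safe, then the query can be rewritten, and the database transformed in polynomial time without changing the lineage, so that the query has a finite derivation by the rules below. The derivation does not depend on the database.
\begin{enumerate}
\item The query is a ground atom.
\item The query is a conjunction or a disjunction of derived queries with no relation symbol in common.
\item The query is $\exists z\,Q'(z)$, where $z$ is a separator variable. It is then the disjunction of the queries $Q'(c)$ for $c$ in the active domain. These have the same derivation and depend on pairwise disjoint sets of tuples, which are computable in polynomial time.
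\item As a $0/1$-valued function, the query equals $\sum_u c_uQ_u$ for fixed integers $c_u$ and derived queries~$Q_u$.
\end{enumerate}
\end{proposition}

The last rule is M\"obius inversion, with the cancelling terms left out. We use nothing about its coefficients except that they are integers.

\subsection{Reformulation with plans}

We will need to compute some extra information alongside a lineage, so we allow maps with more than two values.

\begin{definition}\label{def:plan}
A \emph{plan} on $X$ is a rooted tree. Each node has a nonempty scope $Y\subseteq X$ and computes a map $F$ from $\{0,1\}^Y$ to a finite set of \emph{values}. The root has scope~$X$. There are three kinds of nodes.
\begin{itemize}
\item A \emph{leaf} has a singleton scope, and $F$ is given by a table.
\item A \emph{split node} has two children $F_1,F_2$ whose scopes partition $Y$, and $F=\op(F_1,F_2)$ for a map $\op$ given by a table.
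\item A \emph{sum node} has children with scope $Y$. For each value $b$ it carries an identity
\[
 [F=b]=\sum_{i=1}^m\varepsilon_i g_i\qquad(m\ge1,\ \varepsilon_i\in\{-1,1\})
\]
that holds on all valuations, where each $g_i$ is a level set of a child. Repetitions are allowed.
\end{itemize}
The \emph{depth} of the plan is the largest number of sum nodes on a branch. Its \emph{width} is at most $w$ if every node has at most $w$ values and $w$ children, and every identity has at most $w$ terms. A \emph{$(d,w)$-plan} has depth at most $d$ and width at most $w$. The level sets of a plan are those of its root.
\end{definition}

\begin{lemma}\label{lem:safeplan}
For every safe UCQ $Q$ there are $d$ and $w$ such that, given $D$, a $(d,w)$-plan for $\lin(Q,D)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
We use induction on the derivation, and all nodes have the values $0$ and $1$. Constant functions have plans of depth~$0$. Irrelevant tuples can therefore be added to a plan, by a split node that ignores one child.

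Rule~1 gives a leaf, or a constant if the atom is not in $D$. For rules~2 and~3, we build a plan for each subquery on its own set of tuples; a subquery with no tuples is a constant. We combine these plans by split nodes, which do not increase the depth. For rule~4, we use a sum node with children $F_u=\lin(Q_u,D)$. Fixing any child $F_{u_0}$, its identities are
\[
 [F=1]=\sum_u c_u[F_u=1],\qquad [F=0]=[F_{u_0}=0]+[F_{u_0}=1]-\sum_u c_u[F_u=1],
\]
where a term with coefficient $c_u$ is written $|c_u|$ times. The number of terms depends only on~$Q$.
\end{proof}

A plan can keep track of conditions that concern the copies of one variable at a time. Given $\rho\colon\{0,1\}^K\to2^{[r]}$, a set $Y$ of variables and a $K$-tuple $\ba$ of valuations, put
\[
 \rho_Y(\ba)=\bigcup_{x\in Y}\rho\bigl(a_1(x),\dots,a_K(x)\bigr).
\]

\begin{lemma}[Tracking lemma]\label{lem:track}
Suppose that $F$ has a $(d,w)$-plan on $X$, and let $p\in[K]$. Then $\ba\mapsto(F(a_p),\rho_X(\ba))$ has a plan on $X\times[K]$ of depth at most $d$ and width at most $\max(2^rw,2^K)$.
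\end{lemma}

\begin{proof}
We replace each node $G$ of scope $Y$ by a node of scope $Y\times[K]$ that computes $(G(a_p),\rho_Y(\ba))$. A leaf becomes a map of $K$ bits, which split nodes compute by collecting the bits. A split node applies $\op$ to the first components of its children and takes the union of the second components. At a sum node, multiplying the identity for the value $b$ by $[\rho_Y=\nu]$ gives an identity for the value $(b,\nu)$. Its terms are level sets of the new children, because these have the same scope as their parent.
\end{proof}

\section{Padded Boolean Functions}\label{sec:pads}

\subsection{Definition}

\begin{definition}\label{def:pad}
Let $f$ be a Boolean function on $X$. A \emph{$k$-padding} of $f$ consists of a set $B$ of valuations of $X\times[k]$ that is disjoint from the diagonal, together with d-DNNFs for $B$ and for $B\sqcup f^{[k]}$. We call $B$ the \emph{pad}. The \emph{size} of the padding is its total number of gates.
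\end{definition}

For example, a d-DNNF for $f$ gives a $1$-padding with an empty pad. Any $k$-padding gives a d-D for $f^{[k]}$ by one nested difference.

\subsection{First properties}

Since pads avoid the diagonal, we can move them apart by giving each its own copies.

\begin{lemma}[Spreading lemma]\label{lem:spread}
Let $f_1,\dots,f_q$ be Boolean functions on $X$, not necessarily distinct. Suppose that each $f_t$ has a $k_t$-padding of size at most $s$, with $k_t\le k$. Then for every $K\ge qk$ they have $K$-paddings of size $O(Ks)$ each, whose pads are pairwise disjoint.
\end{lemma}

\begin{proof}
Choose pairwise disjoint sets $I_t\subseteq\{2,\dots,K\}$ with $|I_t|=k_t-1$. Let $\iota_t$ send $(a_1,\dots,a_{k_t})$ to the $K$-tuple that has $a_2,\dots,a_{k_t}$ at the positions in $I_t$ and has $a_1$ everywhere else. This map is injective and sends $f_t^{[k_t]}$ onto $f_t^{[K]}$. If $\ba$ is off the diagonal, then the positions where $\iota_t(\ba)$ differs from its first entry form a nonempty subset of $I_t$. So the images of the pads avoid the diagonal and are pairwise disjoint.

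To apply $\iota_t$ to a d-DNNF, rename the copies $2,\dots,k_t$ to the positions in $I_t$, and replace each leaf on the first copy by its duplicate on the positions outside $I_t$. This takes $O(K)$ gates per leaf. By induction, every gate now computes the image of its former set of models under $\iota_t$, restricted to its scope. In particular the $\vee$-gates remain deterministic.
\end{proof}

The next lemma says that, in Definition~\ref{def:pad}, disjoint unions of padded functions are as good as d-DNNFs.

\begin{lemma}[Gluing lemma]\label{lem:glue}
Let $f$ be a Boolean function on $X$, and let $B$ be a set of valuations of $X\times[K]$ that avoids the diagonal. Suppose that
\[
 B=\bigsqcup_{t\in J}T_t,\qquad B\sqcup f^{[K]}=\bigsqcup_{t\in[q]\setminus J}T_t
\]
for some $q\geq 1$ and $J\subseteq[q]$, where each $T_t$ has a $k$-padding of size at most $s$ as a function on $X\times[K]$. Then $f$ has a $Kqk$-padding of size $O(q^2ks)$.
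\end{lemma}

\begin{proof}
Put $l=qk$. By the spreading lemma, the $T_t$ have $l$-paddings with pairwise disjoint pads $B_t$. Write $A_t=B_t\sqcup T_t^{[l]}$, and define
\[
 B^*=B^{[l]}\sqcup\bigsqcup_{t\in[q]}B_t .
\]
A tuple of $Kl$ equal valuations of $X$ lies neither in $B^{[l]}$ nor in any $B_t$, so $B^*$ avoids the diagonal. The two d-DNNFs are given by
\[
 B^*=\bigsqcup_{t\in J}A_t\sqcup\bigsqcup_{t\notin J}B_t,\qquad
 B^*\sqcup f^{[Kl]}=\bigsqcup_{t\notin J}A_t\sqcup\bigsqcup_{t\in J}B_t. \qedhere
\]
\end{proof}

A branch of a plan may contain unboundedly many split nodes, so we must handle them without adding copies. For this we keep two pads per level set. A \emph{double $k$-padding} of a map $F$ consists of two $k$-paddings of each level set of $F$, with all the pads pairwise disjoint. We store it as one d-DNNF with several outputs, and we include an output for the empty set.

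\begin{lemma}[Product lemma]\label{lem:product}
Let $F_1,F_2$ be maps on disjoint sets of variables and let $F=\op(F_1,F_2)$, where all three maps have at most $w$ values. Double $k$-paddings of $F_1$ and $F_2$ extend to a double $k$-padding of $F$ with $O(w^2)$ additional gates.
\end{lemma}

\begin{proof}
Fix values $b_1,b_2$. For $i=1,2$, let $P_i=[F_i=b_i]^{[k]}$, let $B_i$ and $C_i$ be its two pads, and let $U_i=P_i\sqcup B_i\sqcup C_i$. Define
\[
 B=(B_1\times U_2)\sqcup(P_1\times B_2),\qquad C=(C_1\times U_2)\sqcup(P_1\times C_2).
\]
These are disjoint subsets of $U_1\times U_2$, and they avoid the diagonal. Expanding the products shows that
\begin{align*}
 B&=\bigl((P_1\sqcup B_1)\times B_2\bigr)\sqcup\bigl(B_1\times(P_2\sqcup C_2)\bigr),\\
 B\sqcup(P_1\times P_2)&=\bigl((P_1\sqcup B_1)\times(P_2\sqcup B_2)\bigr)\sqcup\bigl(B_1\times C_2\bigr).
\end{align*}
Every factor on the right is an output of the given paddings. Exchanging the letters $B$ and $C$ gives the corresponding identities for $C$.

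The sets $U_1\times U_2$ for different pairs $(b_1,b_2)$ are disjoint. For each value $b$ of $F$, we therefore obtain two paddings by taking disjoint unions over the pairs with $\op(b_1,b_2)=b$, and all the resulting pads are disjoint. The empty set costs one more gate.
\end{proof}

\section{Upper Bound}\label{sec:upper}

This section proves that plans of bounded depth and width are padded.

\begin{proposition}\label{prp:planpad}
For all $d$ and $w$ there are $k$ and $c$ such that every level set of a $(d,w)$-plan on $n$ variables has a $k$-padding of size at most $cn$. For fixed $d$ and $w$, it can be computed from the plan in polynomial time.
\end{proposition}

We first draw the consequences. Together with Lemma~\ref{lem:safeplan}, the proposition gives our main result.

\begin{theorem}\label{thm:main}
For every safe UCQ $Q$ there is a constant $k$ with the following property. Given a database $D$, one can compute in polynomial time two d-DNNFs $A$ and $B$ of size $O(|D|)$ such that
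\[
 B\subseteq A\qquad\text{and}\qquad A\setminus B=\lin(Q,D)^{[k]}.
\]
In particular, $\lin(Q,D)^{[k]}$ has a d-D of size $O(|D|)$ with two $\neg$-gates.
\end{theorem}

The same holds for every Boolean query that is an integer combination of safe UCQs and the constant~$1$, since this needs only one more sum node. By~\eqref{eq:prob} and Proposition~\ref{prp:DS}, we also obtain a characterization of safety.

\begin{corollary}\label{cor:dichotomy}
Assume that $\#\mathrm P\not\subseteq\mathrm{FP}$. A UCQ $Q$ is safe if and only if, given $D$, one can compute in polynomial time a d-D for some duplicate of $\lin(Q,D)$.
\end{corollary}

The product lemma deals with split nodes, so the work that remains concerns sum nodes.

\subsection{The star}\label{sec:star}

Let $g_1,\dots,g_m$ be Boolean functions on $X$, and let $r\ge1$. We arrange $K=1+mr$ copies of $X$ in a star with $m$ arms of length $r$. A tuple $\ba$ then consists of a valuation at the center and of valuations $a_{i,j}$ for $i\in[m]$ and $j\in[r]$. For every $i$, we write $a_{i,0}$ for the valuation at the center. The \emph{link at distance $j$} on arm $i$ joins $a_{i,j-1}$ to $a_{i,j}$, and $a_{i,r}$ is the \emph{tip} of the arm.

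\begin{definition}
The \emph{break set} and the \emph{state} of $\ba$ are
\[
 \nu(\ba)=\{j\in[r]: a_{i,j-1}\ne a_{i,j}\text{ for some }i\},\qquad
 \sigma(\ba)=\{i\in[m]: g_i(a_{i,r})=1\}.
\]
The \emph{cell} $\langle\nu,\sigma\rangle$ is the set of tuples with break set $\nu$ and state $\sigma$. It may be empty.
\end{definition}

The diagonal is the set of tuples whose break set is empty. We view the break sets as the vertices of a hypercube, and we use two kinds of unions of cells.

\begin{definition}
For $p\in[r]$ and $i\in[m]$, the \emph{vertex tile} $V(p,i)$ is
\[
 V(p,i)=\{\ba:\nu(\ba)=\{p\},\ i\in\sigma(\ba)\}.
\]
For $j\in[r]$, a set $\tau\subseteq[r]\setminus\{j\}$ with $|\tau|\le1$, and a set $\mathcal S$ of states, the \emph{edge tile} $E(\tau,j,\mathcal S)$ is
\[
 E(\tau,j,\mathcal S)=\{\ba:\nu(\ba)\setminus\{j\}=\tau,\ \sigma(\ba)\in\mathcal S\}.
\]
We write $E(\tau,j,\sigma)$ when $\mathcal S=\{\sigma\}$. This tile is $\langle\tau,\sigma\rangle\sqcup\langle\tau\cup\{j\},\sigma\rangle$.
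\end{definition}

A vertex tile looks at all the links but at only one function $g_i$. An edge tile looks at all the functions, but it ignores the links at one distance, and this disconnects the tips from each other. Neither needs to evaluate two of the functions on variables that are tied together.

\begin{lemma}\label{lem:tileplan}
If each $g_i$ is a level set of a $(d,w)$-plan, then every tile is a level set of a $(d,w')$-plan, where $w'$ depends only on $w$, $m$ and $r$.
\end{lemma}

\begin{proof}
Two valuations differ when they differ on some variable. So, for any part of the star, the set of distances at which this part has a link with unequal ends is of the form $\rho_X$ used in the tracking lemma.

For $V(p,i)$, apply that lemma to the whole star and to the plan for $g_i$, evaluated at the tip of arm~$i$. The tile is a level set of the resulting plan.

For $E(\tau,j,\mathcal S)$, delete the links at distance $j$. This leaves a central component and $m$ outer components, each containing one tip. Apply the tracking lemma to the $i$th outer component with the plan for $g_i$, and to the central component with a plan of depth $0$ for a constant. The scopes of these $m+1$ plans partition the variables, and their values determine $\nu(\ba)\setminus\{j\}$ and $\sigma(\ba)$. Hence $m$ split nodes can collect these values and decide membership in the tile.
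\end{proof}

\subsection{One set with two tilings}

The following lemma is the core of the proof.

\begin{lemma}[Tiling lemma]\label{lem:tiling}
Suppose that $f=\sum_{i=1}^m\varepsilon_ig_i$ takes only the values $0$ and $1$, where $\varepsilon_i\in\{-1,1\}$. Take the star with $r=m$, so that $K=1+m^2$. There is a set $B$ avoiding the diagonal such that both $B$ and $B\sqcup f^{[K]}$ are disjoint unions of tiles. The two lists of tiles depend only on the signs~$\varepsilon_i$.
\end{lemma}

\begin{proof}
Call an index $i$ \emph{positive} or \emph{negative} according to the sign $\varepsilon_i$. For a state $\sigma$, put $\lambda(\sigma)=\sum_{i\in\sigma}\varepsilon_i$. On the diagonal all the tips hold the same valuation $a$, and $\lambda(\sigma(\ba))=f(a)$. Consequently:
\begin{itemize}
\item[$(*)$] the cell $\langle\emptyset,\sigma\rangle$ is empty unless $\lambda(\sigma)\in\{0,1\}$, and $f^{[K]}$ is the union of the cells $\langle\emptyset,\sigma\rangle$ with $\lambda(\sigma)=1$.
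\end{itemize}
For each state $\sigma$, fix a largest set $M_\sigma$ of disjoint pairs, each made of a positive and a negative element of $\sigma$. If $\lambda(\sigma)\ge0$, exactly $\lambda(\sigma)$ elements of $\sigma$ are left unmatched, and they are positive. Otherwise the unmatched elements are negative. Since $r=m$, sets of indices are also break sets, and we define
\[
 B=\bigsqcup_{\sigma\subseteq[m]}\Bigl(\ \bigsqcup_{i\in\sigma}\langle\{i\},\sigma\rangle\ \sqcup\bigsqcup_{\{i,j\}\in M_\sigma}\langle\{i,j\},\sigma\rangle\Bigr).
\]
This set avoids the diagonal. For $i\in\sigma$, consider the edge tile
\[
 E_{i,\sigma}=
 \begin{cases}
 E(\{i\},j,\sigma)=\langle\{i\},\sigma\rangle\sqcup\langle\{i,j\},\sigma\rangle&\text{if }\{i,j\}\in M_\sigma,\\
 E(\emptyset,i,\sigma)=\langle\{i\},\sigma\rangle\sqcup\langle\emptyset,\sigma\rangle&\text{if $i$ is unmatched in }\sigma.
 \end{cases}
\]
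The first list consists of the tiles $V(i,i)$ for positive $i$, and the tiles $E_{i,\sigma}$ for negative $i$ and all $\sigma\ni i$. The second list is defined in the same way with the signs exchanged.

Each list covers every cell $\langle\{i\},\sigma\rangle$ with $i\in\sigma$ exactly once, either by $V(i,i)$ or by $E_{i,\sigma}$. It covers every cell $\langle\{i,j\},\sigma\rangle$ with $\{i,j\}\in M_\sigma$ exactly once, because $i$ and $j$ have opposite signs. The only other cells that it can cover are those of the form $\langle\emptyset,\sigma\rangle$. Such a cell is covered $\max(-\lambda(\sigma),0)$ times by the first list and $\max(\lambda(\sigma),0)$ times by the second. If the cell is nonempty, then by $(*)$ these numbers are $0$ and $\lambda(\sigma)\in\{0,1\}$. So the first list partitions $B$ and the second partitions $B\sqcup f^{[K]}$.
\end{proof}

\begin{example}
Let $f=g_1+g_2-g_3$, let $\sigma=\{1,2,3\}$, and match $2$ with $3$. In this state the two lists group the break sets as follows, where a box with one entry belongs to a vertex tile:
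\[
\begin{array}{rl}
 B:&\quad\emptyset\quad\boxed{\{1\}}\quad\boxed{\{2\}}\quad\boxed{\{2,3\}\quad\{3\}}\\[8pt]
 B\sqcup f^{[K]}:&\quad\boxed{\emptyset\quad\{1\}}\quad\boxed{\{2\}\quad\{2,3\}}\quad\boxed{\{3\}}
\end{array}
\]
\end{example}

\subsection{Proof of Proposition~\ref{prp:planpad}}

We use induction on $d$, for all $w$ at once. Constants in this proof depend only on $d$ and $w$. Consider a $(d,w)$-plan on $n$ variables. Call a node a \emph{piece} if it is not a split node but all its proper ancestors are. The scopes of the pieces partition the variables, and fewer than $n$ split nodes lie above them.

We claim that there is a constant $k_0$ such that every level set $f$ of a piece on $n'$ variables has a padding of size $O(n')$ with at most $k_0$ copies. For a leaf, take one copy and the empty pad. This covers the case $d=0$.

For a sum node we have $f=\sum_{i=1}^m\varepsilon_ig_i$ with $m\le w$, and each $g_i$ is a level set of a $(d-1,w)$-plan. The tiling lemma gives a set $B$ and two lists with a bounded number of tiles, on $(1+m^2)n'$ variables. By Lemma~\ref{lem:tileplan}, each tile is a level set of a $(d-1,w')$-plan, where $w'$ is bounded in terms of $w$. By the induction hypothesis, each tile has a padding of size $O(n')$ with a bounded number of copies. The gluing lemma now proves the claim.

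Put $k=2wk_0$. For each piece, apply the spreading lemma to the list that contains each of its level sets twice. This gives a double $k$-padding of the piece, of size $O(n')$. Then apply the product lemma to the split nodes above the pieces, from the bottom up. Each adds a bounded number of gates, so we obtain a double $k$-padding of the root of size $O(n)$.

All these steps are explicit transformations that take polynomial time, and the recursion has depth at most $d$. The construction therefore runs in polynomial time. \qed

\section{Equivalences}\label{sec:equiv}

We now determine what duplication can do for arbitrary Boolean functions. Without negation, it does nothing. The argument is the usual one for forgetting defined variables.

\begin{proposition}\label{prp:free}
If $f^{[k]}$ has a d-DNNF of size $s$, then $f$ has a d-DNNF of size $O(s)$.
\end{proposition}

\begin{proof}
We may assume that $f$ is satisfiable and, after simplification, that every gate is satisfiable and leads to the output. Replace the leaves on copies other than the first by the constant $1$, and propagate these constants. By decomposability, every gate now computes the projection of its former models onto the first copy. In particular the output computes $f$.

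Suppose that the two inputs of a $\vee$-gate had models with the same projection. Follow a path from this gate to the output, and at each $\wedge$-gate choose a model of the other input. This extends both models, in the same way, to models of $f^{[k]}$. The extensions agree on the first copy, so they are equal. This contradicts the determinism of the original gate.
\end{proof}

With negation, duplication gives roughly the power of subtraction. A \emph{signed circuit} has leaves and scopes as in a d-D. Its internal gates are products $uv$ of two gates whose scopes partition the scope of the product, and combinations $\alpha u+\beta v$ of two gates with the same scope, where $\alpha,\beta\in\{-1,0,1\}$. Its gates compute integer-valued functions, with no semantic restriction. These are the smooth, syntactically multilinear arithmetic circuits with coefficients in $\{-1,0,1\}$. Multiplication by a $b$-bit integer takes $O(b)$ gates, by repeated doubling.

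\begin{theorem}\label{thm:equiv}
Let $f$ be a Boolean function on $n\ge2$ variables.
\begin{enumerate}
\item[(a)] If $f$ has a signed circuit of size $s$, then $f^{[k]}$ has a d-D of size $s^{O(\log n)}$ for some $k\le s^{O(\log n)}$.
\item[(b)] If $f^{[k]}$ has a d-D of size $s$ for some $k$, then $f$ has a signed circuit of size $O(s^2)$.
\end{enumerate}
\end{theorem}

Thus a family of Boolean functions has signed circuits of quasi-polynomial size exactly when suitable duplicates of its members have d-Ds of quasi-polynomial size. The rest of this section proves the theorem.

\subsection{Arithmetic on the star}

We return to the star of Section~\ref{sec:star}. Throughout this subsection, $g_1,\dots,g_m$ have d-Ds of size at most $S$. Since $m$ is no longer a constant, we need polynomial bounds for the tiles.

\begin{lemma}\label{lem:tiledd}
Vertex tiles have d-Ds of size $\poly(m,r)\cdot S$. If $\mathcal S$ is accepted by an ordered binary decision diagram (OBDD) of width $W$ that reads all the bits $[i\in\sigma]$, then $E(\tau,j,\mathcal S)$ has a d-D of size $\poly(m,r,W)\cdot S$.
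\end{lemma}

\begin{proof}
First, a d-D of size $s$ for $g$ gives one of size $O(ks)$ for $g^{[k]}$. Indeed, for each gate $u$ we compute $u^{[k]}$ together with $1^{[k]}$ on the same scope. Leaves cost $O(k)$ gates, duplication commutes with the $\wedge$- and $\vee$-gates, and $(\neg u)^{[k]}=1^{[k]}\setminus u^{[k]}$ is a nested difference.

For $T\subseteq[r]$, the condition $\nu(\ba)\subseteq T$ says that $\ba$ is constant on each component that remains after deleting the links at the distances in $T$. So the set $Y_T=\{\ba:\nu(\ba)\subseteq T,\ i\in\sigma(\ba)\}$ is a decomposable conjunction of a duplicate of $g_i$ and of duplicates of $1$. We have $V(p,i)=Y_{\{p\}}\setminus Y_\emptyset$.

The condition $\sigma(\ba)\in\mathcal S$ is a function $h$ of the tips. Replacing the tests of the OBDD by the circuits for $g_i$ and $\neg g_i$ gives a d-D for $h$ of size $O(m(S+W))$. If $T\ne\emptyset$, the tips lie in distinct components of equal size. So $Z_T=\{\ba:\nu(\ba)\subseteq T,\ \sigma(\ba)\in\mathcal S\}$ is a decomposable conjunction of a duplicate of $h$ and of duplicates of $1$. Finally, $E(\emptyset,j,\mathcal S)=Z_{\{j\}}$ and $E(\{p\},j,\mathcal S)=Z_{\{p,j\}}\setminus Z_{\{j\}}$. Both differences in this proof are nested.
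\end{proof}

The first operation shortens a long linear combination, in the manner of carry-save addition.

\begin{lemma}[Compression lemma]\label{lem:compress}
Let $v=\sum_{i=1}^mc_ig_i$ with integers $|c_i|<2^b$. Put $K=1+m^2$ and $\mu=\lceil\log_2(m+1)\rceil$. Then $v^{[K]}$ is an integer combination of $2b(2\mu+1)$ Boolean functions with d-Ds of size $\poly(m)\cdot S$, and the coefficients have absolute value less than $2^{b+\mu}$.
\end{lemma}

\begin{proof}
Writing the $|c_i|$ in binary expresses $v$ as a combination of $2b$ sums of the form $\sum_{i\in I}g_i$, with coefficients $\pm2^e$ for $0\le e<b$. On the star with $r=m$, the duplicate of such a sum is $[\nu=\emptyset]\cdot|\sigma\cap I|$. It suffices to write this function with $2\mu+1$ terms and coefficients of absolute value less than $2^\mu$.

Let $e_1,\dots,e_{2m-1}$ be the successive edges of the following path in the hypercube:
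\[
 \emptyset,\ \{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \dots,\ \{m\}.
\]
Telescoping gives $\sum_{t\le2i-1}(-1)^{t-1}[\nu\in e_t]=[\nu=\emptyset]+[\nu=\{i\}]$. Let $N_t(\sigma)$ be the number of $i\in\sigma\cap I$ with $2i-1\ge t$. Summing over $i\in\sigma\cap I$, we get
\[
 [\nu=\emptyset]\cdot|\sigma\cap I|=\sum_{t\text{ odd}}[\nu\in e_t]\,N_t(\sigma)-\sum_{t\text{ even}}[\nu\in e_t]\,N_t(\sigma)-\sum_{i\in I}V(i,i).
\]
The last sum is a disjoint union of vertex tiles. In the other two sums, write $N_t$ with $\mu$ bits. Each bit is computed by an OBDD of width at most $m+1$, and edges whose indices have the same parity share no vertex. So each parity and each bit position contributes one disjoint union of edge tiles. Lemma~\ref{lem:tiledd} bounds the sizes.
\end{proof}

The second operation removes large coefficients from a combination whose value is Boolean. It moves tokens between break sets by the chainswap of~\cite{Monet}, applied to paths of length two.

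\begin{lemma}[Carrying lemma]\label{lem:carry}
If $f=\sum_{i=1}^mc_ig_i$ is Boolean and the $c_i$ are integers with $|c_i|<2^b$, then some duplicate of $f$ has a d-D of size $\poly(m,b)\cdot S$.
\end{lemma}

\begin{proof}
Split the coefficients into bits, and add the two terms $+1$ and $-1$. After increasing $m$ to at most $mb+2$, we may assume that $f=\sum_i\varepsilon_i2^{e_i}g_i$ with $\varepsilon_i=\pm1$ and $0\le e_i<b$, and that one of the $g_i$ is the constant $1$. Take the star with $r=5m$, and let $K=1+mr$.

\emph{Small intermediate values.} For a state $\sigma$, define
\[
 \lambda_e=\sum_{i\in\sigma,\ e_i=e}\varepsilon_i,\qquad z_b=0,\qquad z_e=2z_{e+1}+\lambda_e\quad(0\le e<b).
\]
On the diagonal, $z_0$ is the value of $f$. Call $\sigma$ \emph{good} if $z_0\in\{0,1\}$, and \emph{bad} otherwise. If $\sigma$ is bad, then $\langle\emptyset,\sigma\rangle$ is empty. If it is good, then $|z_e|\le m$ for all $e$, by induction from $z_{e+1}=(z_e-\lambda_e)/2$.

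Put $y_e=z_e+m$, so that $y_b=m$ and $y_e=2y_{e+1}+\lambda_e-m$. To obtain $y_e$, we double $y_{e+1}$, add the positive bits of $\lambda_e$ one by one, subtract its negative bits, and subtract $m$. At the end we compute $z_0=y_0-m$. This is a program of $O(m+b)$ additions and subtractions, starting from $1$ and the bits $[i\in\sigma]$. On good states, all its values lie in $\{0,\dots,r\}$.

An OBDD of width $\poly(m)$ can follow this program, reading the bits in the order in which they are used and rejecting if a value leaves that range. Hence, for the operands $z,z'$ of any step and any numbers $c,c'$, the set of good states with $(z,z')=(c,c')$ has an OBDD of width $\poly(m)$. So do the set of states with $z_0=1$ and the set of bad states containing a given index.

\emph{Unary encodings.} For a function $z$ computed by the program, let $\mathrm{Un}(z)$ be the union of the cells $\langle\{p\},\sigma\rangle$ with $\sigma$ good and $1\le p\le z(\sigma)$. We think of each such cell as a token at position $p$. We build d-Ds for these sets in the order of the program. For an input bit,
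\[
 \mathrm{Un}([i\in\sigma])=V(1,i)\setminus E\bigl(\emptyset,1,\{\sigma\text{ bad}:i\in\sigma\}\bigr).
\]
This difference is nested because bad states do not occur on the diagonal. Taking $g_i=1$ gives $\mathrm{Un}(1)$.

Suppose that, for all $\sigma\in\mathcal S$, a set contains $\langle\{p\},\sigma\rangle$ and is disjoint from $\langle\{q\},\sigma\rangle$ and $\langle\{p,q\},\sigma\rangle$, where $q\neq p$. We can add $E(\{q\},p,\mathcal S)$ by a disjoint union and then remove $E(\{p\},q,\mathcal S)$ by a nested difference. This moves the token from $p$ to $q$ in the states of $\mathcal S$, and changes nothing else.

To build $\mathrm{Un}(z+z')$, start from $\mathrm{Un}(z')$. For each pair $(c,c')$ of values taken by $(z,z')$ on good states, shift the tokens of the corresponding states up by $c$, the highest first. Then take the disjoint union with $\mathrm{Un}(z)$. To build $\mathrm{Un}(z-z')$, start from the nested difference $\mathrm{Un}(z)\setminus\mathrm{Un}(z')$ and shift the tokens down by $c'$, the lowest first. Each step reuses the gates already built and adds $\poly(m)$ tiles. Finally,
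\[
 f^{[K]}=E\bigl(\emptyset,1,\{\sigma:z_0=1\}\bigr)\setminus\mathrm{Un}(z_0).
\]
The size bound follows from Lemma~\ref{lem:tiledd}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}

We need a standard decomposition~\cite{Hyafil,RY}, which we prove in the form that we use.

\begin{lemma}\label{lem:decomp}
Suppose that $v$ has a signed circuit of size at most $s$ on $n\ge2$ variables. Then $v$ is a sum of at most $s$ products $pq$, where $p$ and $q$ are functions on complementary sets of at most $2n/3$ variables each, and both have signed circuits of size at most $s$.
\end{lemma}

\begin{proof}
At each product gate, designate an input with a largest scope as \emph{heavy}. A \emph{descent} starts at the output, follows either input of a linear gate and the heavy input of a product gate, and stops at the first gate with at most $2n/3$ variables. That gate has more than $n/3$ variables. Expanding along the descents gives $v=\sum_p p\,q_p$, where $p$ ranges over the stopping gates. Here $q_p$ is the sum, over the descents to $p$, of the product of the coefficients and the non-heavy inputs met on the way.

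To compute $q_p$, keep the gates on the descents to $p$, replace $p$ by $1$ at the end of these descents, and drop from the linear gates on them the inputs from which no descent continues to $p$. Keep the subcircuits of the non-heavy inputs unchanged. Their gates have at most $n/2$ variables, so they are distinct from the modified gates, which had more than $2n/3$. The result has at most $s$ gates.
\end{proof}

\paragraph{Part (a).}
Note that $s\ge n\ge2$. Put
\[
 h=\lceil\log_{3/2}n\rceil,\quad m=s^{20},\quad M=sm^2,\quad \mu=\lceil\log_2(M+1)\rceil,\quad b_\ell=2^\ell(s+\mu)-\mu .
\]
Then $b_0=s$ and $b_{\ell+1}=2b_\ell+\mu$. From $2^h\le2s^2$ and $\mu\le42s$ we get $4b_h(2\mu+1)\le 8\cdot43\cdot85\,s^4\le m$.

We show the following by induction on $\ell\le h$. If $v$ has a signed circuit of size at most $s$ on at most $(3/2)^\ell$ variables, then the $(1+M^2)^\ell$-fold duplicate of $v$ is an integer combination of at most $m$ Boolean functions, with coefficients of absolute value less than $2^{b_\ell}$ and d-Ds of size at most $S_\ell=s^{O(\ell)}$.

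For $\ell=0$ there is one variable $x$ and no product gate. So $|v|<2^s$, and $v=v(1)\,x+v(0)\,\neg x$.

For the step from $\ell$ to $\ell+1$, if $v$ has one variable, take its combination at level $\ell$. Otherwise apply Lemma~\ref{lem:decomp}, substitute the combinations of the factors at level $\ell$, and multiply out. In both cases the $(1+M^2)^\ell$-fold duplicate of $v$ is a combination of at most $M$ terms, with coefficients of absolute value less than $2^{2b_\ell}$ and d-Ds of size at most $2S_\ell+1$. Add terms with coefficient zero until there are exactly $M$, and apply the compression lemma. We obtain $4b_\ell(2\mu+1)\le m$ terms, with coefficients of absolute value less than $2^{b_{\ell+1}}$ and d-Ds of size $S_{\ell+1}\le s^{O(1)}S_\ell$. This completes the induction.

Now take $v=f$ and $\ell=h$. The resulting combination is a duplicate of $f$, so it is Boolean. The carrying lemma gives a d-D for a further duplicate, of size $\poly(m,b_h)\cdot S_h=s^{O(\log n)}$. The number of copies is at most this size.

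\paragraph{Part (b).}
For a gate $u$ of the d-D, let $\bar u$ be the sum of $u$ over all values of the variables in its scope that are not in the first copy. At the output, this function is $f$. A $\wedge$-gate becomes a product and a $\vee$-gate becomes a sum. A gate $\neg u$ becomes $2^c-\bar u$, where $c\le s$ is the number of summed variables. If the scope of $u$ has no variable of the first copy, then $\bar u$ is an integer between $0$ and $2^s$. Multiplying by such an integer takes $O(s)$ gates, and so does computing the constant function $2^c$ on a given scope. The total size is $O(s^2)$. \qed

\section{Open Problems and Future Work}\label{sec:open}

\paragraph{Removing the copies.}
Identifying the copies in a d-D for $f^{[k]}$ destroys decomposability, and summing them out gives gates that are no longer Boolean. We do not know whether there is another way.

\begin{openpb}\label{open:forget}
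If $f^{[2]}$ has a d-D of size $s$, does $f$ have a d-D of size $\poly(s)$?
\end{openpb}

By the spreading lemma, the constant $k$ of Theorem~\ref{thm:main} can be taken to be a power of two. A positive answer, applied $\log_2k$ times, would therefore give polynomial-size d-Ds for the lineages of all safe UCQs. Conversely, any superpolynomial d-D lower bound for a safe UCQ must use an argument that fails when variables are duplicated.

\paragraph{Using fewer copies and fewer negations.}
Each level of sum nodes increases the width exponentially in our induction, so our bound on $k$ is a tower of exponentials whose height grows with the query. We made no attempt to optimize it. As for negations, Proposition~\ref{prp:free} shows that removing both of them amounts to compiling the lineage itself to a d-DNNF. The intermediate case is the following.

\begin{openpb}
Does every safe UCQ have a constant $k$ such that the complement of $\lin(Q,D)^{[k]}$ has d-DNNFs of polynomial size?
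\end{openpb}

\paragraph{A polynomial simulation.}
The factor $\log n$ in the exponent of Theorem~\ref{thm:equiv}(a) comes from creating new copies at every level of the decomposition.

\begin{openpb}
Does Theorem~\ref{thm:equiv}(a) hold with a polynomial bound?
\end{openpb}

\section{Conclusion}\label{sec:conclusion}

Once each tuple may be represented by a constant number of variables, every safe UCQ is evaluated by a linear-size circuit that uses independence, disjointness and a single nested difference. The hypercube that made this possible for the $\mathcal H$-queries can be built for any inclusion--exclusion formula, out of the assignments on which the copies disagree. For d-Ds, what remains of the intensional--extensional conjecture is whether these copies can be avoided.

\end{document}
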